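# Downlink Precision Budgets for Stateless Federated Learning: The Minimax Error up to Universal Constants for High-Dimensional Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated client that stores no earlier model cannot decode a model differential. A known $\mathcal O(1/T)$ guarantee for such clients therefore broadcasts about $\log_2 t$ bits per coordinate in round $t$. We determine how often a precise broadcast is needed. A *budget* allows $T_b$ of the $T$ rounds to carry $b$ or more bits per coordinate. Consider $L$-smooth convex losses on $\mathbb R^d$ with condition number $\kappa\in[2,\infty]$, whose minimizers lie in a cube of Euclidean radius $\rho$, and clients that can evaluate their own losses exactly. For every budget, the minimax excess loss is $\Theta(L\rho^2 4^{-k^*})$ with universal constants, where $k^*$ is the largest $k$ such that $T_b\ge\min\{\kappa,4^k\}4^{k-b}$ for all $b\le k$. This holds when $d$ is at least of order $\min\{\kappa,\sqrt T\}\log T$ and the reply length lies between $(d+1)^{\log_4T}$ and $2^d/T^2$ bits. The optimal protocol is not computationally efficient. A simple protocol with $4d$-bit replies comes within a factor $\mathcal O(\log T)$ on every budget. In every dimension, it also attains the rate $\mathcal O(L\rho^2\min\{\kappa/T,1/\sqrt T\})$ with an average of one downlink bit per coordinate. In contrast, if clients obtain only a fixed number of independently noisy gradients, a logarithmic average is necessary in high dimension.

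## I. Introduction

In cross-device federated learning (FL) [2], a selected device usually has no copy of a recent global model. Zheng, Shen and Chen [1] showed why this matters. On the uplink, sending a weight differential preserves the $\mathcal O(1/T)$ rate at constant precision. On the downlink, a new participant has nothing to add a differential to, and their guarantee uses a precision that grows like $\log t$. They asked whether this growth can be avoided. They also raised, for the uplink, the problem of spreading a bit budget over the rounds.

On the downlink, the two questions are closely linked. The server may send most clients a crude model and a few clients a precise one, so the object to understand is the whole distribution of message lengths.

In this paper, we find the minimax error as a function of that distribution. The losses are smooth and convex, their minimizers lie in a bounded cube, and clients are stateless and sampled at random. Unless stated otherwise, a client can evaluate its own loss exactly. The contributions are as follows.

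1. **A law for every budget.** The minimax excess loss is $\Theta(L\rho^24^{-k^*})$ for an explicit index $k^*$ of the budget (Corollary 1). The constants depend on no problem parameter, and there is no logarithmic gap. The result assumes high dimension and replies whose permitted length is at least quasi-polynomial and at most exponential in $d$. In this regime, the full-precision rate is attainable exactly when a fraction of order $4^{-b}$ of the rounds carries $b$ or more bits, for every $b$ up to the target precision.

2. **Roughness as side information.** The usual multilevel estimator pays a variance term for each precision level, which costs a factor $\log T$ on the critical budgets. We remove this factor. A Lipschitz gradient can be hard to approximate at many scales only on a set of exponentially small volume. A client can therefore locate a point of that set from a shorter message, and the saved bits pay for the extra variance (Theorem 2). This protocol needs long replies and unbounded client computation.

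3. **One bit on average.** With two gradient evaluations per client and $4d$-bit replies, one downlink bit per coordinate on average gives the full-precision rate in every dimension (Theorem 1 and Section VI). Thus the logarithmic requirement of [1] can be removed on average. It cannot be removed in high dimension when clients have only a fixed number of independently noisy gradients (Theorem 4).

Section II reviews related work and Section III gives the model. Section IV presents the protocols, Section V the lower bounds, and Section VI their consequences. Section VII concludes. Proofs are in the Appendices.

## II. Related Works

Downlink compression methods that converge to the optimum commonly rely on a reference model held by the client [3], [4], [6]. DoCoFL [5] arranges for a client to download such a reference before its round. Methods that compress the model itself include [1], [7], [8]. The closest result is Theorem 3 of [1], which gives one sufficient precision schedule and no converse.

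Our simpler estimator is an instance of multilevel Monte Carlo [9], [10], and we claim no novelty for its telescoping identity. Oracles whose cost grows with their accuracy are studied in [11], [12]. Zukerman, Hamoud and Levy [13] apply the multilevel method to compressed gradients on the uplink. Our reply code follows QSGD [14], and our optimization step uses the inexact-oracle inequality of [15].

Lower bounds on communication in optimization have concerned total communication [16], [17] or gradient precision [18], [19]. One-shot FL [20] treats the case with no downlink, using multi-resolution estimators and losses built from many small bumps. Our converse combines such bumps with the indexing and message-enumeration ideas of communication complexity [21]. The oracle in Theorem 4 uses the masking device of [22].

Our optimal protocol uses random binning [23] against a list known only to the receiver, as in [24]. Its key estimate, Lemma 3, is in the spirit of Dorronsoro's multiscale approximation theorem [25]. We need a version with a tail exponent proportional to $d$, and prove it directly. We know of no earlier characterization of the minimax error for general downlink budgets.

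## III. System Model

Let $\mathcal W=[-M,M]^d$ and $\rho=M\sqrt d$. A *population* $\mathcal P$ is a probability distribution on finitely many local losses $f:\mathbb R^d\to\mathbb R$. The number of clients is arbitrary. The objective is $F=\mathbb E_{f\sim\mathcal P}f$, with minimum $F^*$. Norms are Euclidean.

**Assumption 1.** Every $f$ is $L$-smooth and $\mu$-strongly convex, where $0\le\mu\le L/2$. We write $\kappa=L/\mu\in[2,\infty]$.

**Assumption 2.** Every $f$, and also $F$, attains its minimum over $\mathbb R^d$ at a point of $\mathcal W$.

Round $t=1,\dots,T$ has four steps.

1. **Downlink.** The server sends a bit string, chosen using everything it has seen.
2. **Local computation.** A client $f\sim\mathcal P$ is drawn independently of the past. It knows $f$, $t$, the string, and public random bits. It has no other state, and its computation is unrestricted.
3. **Uplink.** The client returns at most $U\ge1$ bits.
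4. **Server update.** The server stores the reply. After the last round it outputs $\hat w$.

All parties may use private randomness. A round with $K$ clients can simulate one of these rounds and can be simulated by $K$ of them, so a fixed $K$ affects only constants.

A *budget* is a sequence of integers $T=T_0\ge T_1\ge\dots\ge0$ with $T\ge1$. A protocol obeys it if, in every execution and for every $b$, at most $T_b$ downlink messages have $bd$ or more bits. The server chooses their order. The *error* of a protocol is the supremum of $\mathbb EF(\hat w)-F^*$ over populations satisfying Assumptions 1 and 2. Let $\varepsilon^*$ be the infimum of the error over protocols that obey the budget.

Put $\kappa_k=\min\{\kappa,4^k\}$. The *index* of the budget is

$$
k^*=\max\{k\ge0:\ T_b\ge\kappa_k4^{k-b}\ \text{ for all }0\le b\le k\}.\tag{1}
$$

Note that $4^{k^*}\le T$. Throughout, $c$ and $C$ denote positive universal constants, which we have not optimized.

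## IV. Downlink Communication Design

Divide $\mathcal W$ into $2^{\ell d}$ congruent dyadic cubes of *level* $\ell$, assigning boundary points consistently across levels. Let $Q_\ell(w)$ be the cube containing $w$, and let $z_\ell$ be its center. Every point of the cube is within $r_\ell=2^{-\ell}\rho$ of $z_\ell$.

Both designs below estimate $\nabla F(z_j)$ for a target level $j$. Their schedules are deterministic, so a client infers its role from $t$.

### A. What to Transmit: Nested Addresses

The address of $Q_\ell(w)$ is an $\ell$-bit uniform quantization of each coordinate of $w$. It also determines $z_{\ell-1}$. A client receiving it can therefore compute

$$
v_\ell=\nabla f(z_\ell)-\nabla f(z_{\ell-1})\quad(\ell\ge1),\qquad v_0=\nabla f(0),
$$

and $\|v_\ell\|\le Lr_\ell$. The client rounds each coordinate stochastically and without bias to a multiple of $Lr_\ell/\sqrt d$, and returns the result.

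The server averages $n_\ell$ such replies at each level $\ell\le j$ and adds the averages. We call this *nested transmission* (NT). Corrections at fine levels are small, so few clients need a long address.

### B. How to Transmit: Discounted Hashing

If $n_\ell$ is proportional to $4^{-\ell}$, all levels contribute equally to the variance bound of NT, and a factor $j+1$ is lost. *Discounted hashing* (DH) avoids this loss.

For each cube $Q$, a client can describe a *local model* $p_Q$ that approximates $\nabla f$ on $Q$. It also gives each level-$\ell$ cube an integer *discount* $s(Q)\in[0,\ell]$. The discount measures the errors, on $Q$, of the local models of $Q$ and its ancestors. Appendix B defines both objects and shows that at most $2^{d(\ell-s+1)}$ level-$\ell$ cubes have discount $s$.

The server does not know the discount, so it tries every value. For each pair $0\le s\le\ell\le j$, it runs the following steps in $n_{\ell,s}=4^{j-\ell}2^s$ rounds.

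1. **Hash.** Send a $d(\ell-s+2)$-bit hash of $Q_\ell(w)$, using a fresh public uniformly random function.
2. **Decode.** The client searches its level-$\ell$ cubes of discount $s$. If exactly one matches, it returns that cube's address and the local models of the cube and its parent. Otherwise it returns the empty string.
3. **Verify.** If the returned cube is $Q_\ell(w)$, the server records $p_{Q_\ell(w)}(z_j)-p_{Q_{\ell-1}(w)}(z_j)$, with the second term omitted for $\ell=0$. Otherwise it records zero.

The estimate is the sum over $(\ell,s)$ of the averages of the recorded vectors.

A message shorter by $s$ bits per coordinate can be afforded $4^s$ times more often. DH takes only a factor $2^s$ of this gain, which keeps the total cost over $s$ summable.

### C. Convergence Analysis

The server starts at $0$ and runs stages $j=1,\dots,J$. Stage $j$ makes $\lceil32\kappa_j\rceil$ steps

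$$
w\leftarrow\operatorname{Proj}_{\mathcal W}\big(w-\hat g/(4L)\big),
$$

where $\hat g$ is a fresh estimate with target level $j$. The average of the new iterates starts the next stage. The last average is the output.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $U\ge4d$. Suppose that an integer $k\ge0$ satisfies*

$$
\sum_{b=0}^k\frac{4^{k-b}}{T_b}\le\frac1{\kappa_k}.\tag{2}
$$

*Then NT can be scheduled to obey the budget with error at most $CL\rho^24^{-k}$.*

The proof is in Appendix A. The next theorem replaces the sum in (2) by its largest term.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $d\ge\log_2T$ and $U\ge(d+1)^{\log_4T}$. For every budget, DH can be scheduled to obey it with error at most $CL\rho^24^{-k^*}$.*

The proof is in Appendix B.

## V. Limits of Downlink Communication

Each inequality in (1) is necessary, up to constants, for every protocol.

**Theorem 3.** *Let $k\ge1$, $d\ge25k\kappa_k$ and $T^2U\le2^d$. If $T_b<\kappa_k4^{k-b}$ for some $0\le b\le k$, then every protocol obeying the budget has error at least $cL\rho^24^{-k}$.*

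The proof is in Appendix C. In the hard population, half of the clients determine a location $\theta$. The other half hold tables of which only the entry at $\theta$ matters. A message of fewer than $bd$ bits cannot direct a client to that entry, and the remaining rounds supply too few samples of it.

The two protocols of Section IV use the same local loss at more than one point. To see that this matters, consider *oracle clients*. Such a client does not know $f$. It may make $E$ adaptive queries, each returning an unbiased estimate of $\nabla f$ with variance at most $\sigma^2$ and fresh noise. The error is now also maximized over such oracles.

**Theorem 4.** *Let $k\ge1$, $d\ge25k\kappa_k$, $T^2U\le2^d$ and $\sigma>0$. If $ET_kL^2\rho^24^{-k}\le\kappa_k\sigma^2$, then every protocol for oracle clients that obeys the budget has error at least $cL\rho^24^{-k}$.*

The proof is in Appendix D.

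## VI. Consequences for Precision Schedules

**Corollary 1.** *Let Assumptions 1 and 2 hold, and suppose that*

$$
d\ge100\min\{\kappa,\sqrt T\}\log_4(4T),\qquad (d+1)^{\log_4T}\le U\le2^d/T^2.\tag{3}
$$

*Then every budget satisfies*

$$
cL\rho^24^{-k^*}\le\varepsilon^*\le CL\rho^24^{-k^*}.
$$

*Proof.* The upper bound is Theorem 2. For the lower bound, apply Theorem 3 with $k=k^*+1\le\log_4(4T)$. Its dimension condition holds because $\kappa_{k^*}^2\le\kappa_{k^*}4^{k^*}\le T$ and $\kappa_k\le\min\{\kappa,4\kappa_{k^*}\}$. ∎

**Which budgets match full precision.** The unlimited budget $T_b=T$ has index

$$
k_\infty=\lfloor\log_4\max\{T/\kappa,\sqrt T\}\rfloor .
$$

Under (3), its minimax error is of order $L\rho^2\min\{\kappa/T,1/\sqrt T\}$. Since $\kappa_{k_\infty}4^{k_\infty}=\Theta(T)$, another budget attains this order if and only if

$$
T_b=\Omega(4^{-b}T)\quad\text{for all }b\le k_\infty-\mathcal O(1).
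$$

For $T\ge\kappa^2$, the top precision is $\frac12\log_2(T/\kappa)+\mathcal O(1)$ bits, and only $\Theta(\kappa)$ rounds need it. A fixed integer precision $B$ has index $\min\{B,k_\infty\}$, and so has an error floor of order $L\rho^24^{-B}$ under (3).

**One bit on average.** Take $T_b=\lfloor2^{-b}T\rfloor$. NT then sends at most $d\sum_{b\ge1}T_b\le dT$ downlink bits in total. If $4\kappa_k4^k\le T$, the sum in (2) is at most $4^{k+1}/T\le1/\kappa_k$. Theorem 1 therefore gives error

$$
\mathcal O\big(L\rho^2\min\{\kappa/T,1/\sqrt T\}\big)
$$

in every dimension, with $4d$-bit replies. For $T<4$, the output $0$ already satisfies this bound.

**How close short replies come.** Condition (2) holds for $k=k^*-\lceil\log_4(k^*+1)\rceil$. Thus NT is always within a factor $\mathcal O(\log(2T))$ of $L\rho^24^{-k^*}$.

Alternatively, raise each precision $a$ in the budget to $a+\lceil\log_2(a+1)\rceil$. The new budget is $T'_b=T_{a(b)}$, where $a(b)$ is the least $a$ raised to $b$ or more. By (1),

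$$
\kappa_{k^*}\sum_{b\le k^*}\frac{4^{k^*-b}}{T'_b}\le\sum_{b\ge0}4^{a(b)-b}\le\frac43\Big(1+\sum_{a\ge1}a^{-2}\Big)<4 .
$$

So (2) holds with $k=k^*-1$ when $k^*\ge1$. With these slightly longer messages, NT attains $\mathcal O(L\rho^24^{-k^*})$.

**When the logarithm is unavoidable.** Fix $L,\rho,E$ and $\mu,\sigma>0$, and require error $\mathcal O(1/T)$ from oracle clients. Apply Theorem 4 with $4^k$ a sufficiently small constant multiple of $T$. Under its dimension and reply conditions, $\Omega(T)$ rounds must carry $\frac12\log_2T-\mathcal O(1)$ bits per coordinate. In that model, the order of precision used in [1] is necessary even on average.

## VII. Conclusions

For smooth convex losses in the regime (3), the single index (1) determines the value of every downlink budget up to universal constants. Logarithmic precision is needed in a few rounds, while one bit per coordinate suffices on average.

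The results have limits. The lower bounds require high dimension and use losses with exponentially long descriptions. The protocol without logarithmic loss needs quasi-polynomial replies and unbounded computation. We have not determined whether $\mathcal O(d)$-bit replies can attain the same law on every budget. For them, a gap of at most $\mathcal O(\log T)$ remains.

## Appendix A: Proof of Theorem 1

### A. Lemma

Call a procedure a *$j$-estimator with constant $A$* if, for every $w\in\mathcal W$, it uses fresh clients to produce $\hat g$ with

$$
\|\mathbb E\hat g-\nabla F(z_j)\|\le AL\rho4^{-j},\qquad \mathbb E\|\hat g-\nabla F(z_j)\|^2\le AL^2r_j^2 .
$$

**Lemma 1 (From estimation to optimization).** *If each stage $j\le J$ uses a $j$-estimator with constant $A$, the error is at most $2(1+3A)L\rho^24^{-J}$. Stage $j$ makes at most $33\kappa_j$ steps.*

*Proof.* Let $w^*\in\mathcal W$ minimize $F$. Consider a step from $w$ to $w^+$, and put $\xi=\nabla F(z_j)-\hat g$. Smoothness and convexity at $z_j$, with $\|w-z_j\|\le r_j$, give

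$$
F(w^+)-F^*\le\langle\nabla F(z_j),w^+-w^*\rangle+L\|w^+-w\|^2+Lr_j^2 .
$$

The projection satisfies

$$
\langle\hat g,w^+-w^*\rangle\le2L\big(\|w-w^*\|^2-\|w^+-w^*\|^2-\|w^+-w\|^2\big).
$$

Also,

$$
\langle\xi,w^+-w^*\rangle\le\langle\xi,w-w^*\rangle+\frac{\|\xi\|^2}{4L}+L\|w^+-w\|^2 .
$$

Add these inequalities and use $\|w-w^*\|\le2\rho$. With $A'=1+3A$,

$$
\mathbb EF(w^+)-F^*\le2L\,\mathbb E\big[\|w-w^*\|^2-\|w^+-w^*\|^2\big]+A'Lr_j^2 .
$$

Let $w^{(j)}$ be the output of stage $j$, with expected excess loss $\varepsilon_j$. Summing over the stage and using convexity,

$$
\varepsilon_j\le\frac{L\,\mathbb E\|w^{(j-1)}-w^*\|^2}{16\kappa_j}+A'Lr_j^2 .
$$

We show $\varepsilon_j\le2A'Lr_j^2$ by induction, starting from $\varepsilon_0\le L\rho^2/2$. If $\kappa_j=4^j$, the first term is at most $Lr_j^2/4$. Otherwise $\kappa_j=\kappa$, and strong convexity bounds it by $\varepsilon_{j-1}/8\le A'Lr_j^2$. ∎

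### B. Proof of Theorem 1

*Replies.* The rounded vector, in units of $Lr_\ell/\sqrt d$, has $\ell_1$ norm at most $2d$. A sign bit and a terminated unary magnitude for each coordinate take at most $4d$ bits. The decoded reply has conditional mean $v_\ell$ and second moment at most $\frac54L^2r_\ell^2$.

The means telescope to $\nabla F(z_j)$. Hence NT is a $j$-estimator with constant $5/4$ whenever $\sum_{\ell\le j}4^{j-\ell}/n_\ell\le1$.

*Allocation.* If $k\le5$, output $0$. Otherwise set $J=k-5$ and

$$
\lambda_b=\tfrac12\min_{a\le b}2^{a-b}T_a\qquad(0\le b\le k).
$$

Then $\sum_{\ell\ge b}\lambda_\ell\le T_b$. By (2),

$$
\sum_{b\le k}\frac{4^{k-b}}{\lambda_b}\le2\sum_{a\le k}\frac{4^{k-a}}{T_a}\sum_{b\ge a}2^{a-b}\le\frac4{\kappa_k}.\tag{4}
$$

In stage $j$, use $n_\ell=\lceil4^{j-k+1}\lambda_\ell/\kappa_k\rceil$. By (4), the quantity being rounded is at least $4^{j-\ell}\ge1$, and $\sum_{\ell\le j}4^{j-\ell}/n_\ell\le1$.

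The total number of level-$\ell$ rounds is at most

$$
\sum_{j\le J}33\kappa_j\cdot2\cdot4^{j-k+1}\lambda_\ell/\kappa_k\le\lambda_\ell .
$$

The budget is obeyed, and Lemma 1 completes the proof. ∎

## Appendix B: Proof of Theorem 2

### A. Notations

Fix a target level $j\ge1$, with $d\ge\max\{2j,14\}$, and put $D=j+1$. Fix a client and write $g=\nabla f$. This map is $L$-Lipschitz, and $\|g\|\le2L\rho$ on $\mathcal W$.

On a cube $Q$ with lower corner $q$ and side $h$, the functions

$$
\psi_\alpha(x)=\prod_{i:\alpha_i>0}\sqrt2\cos\big(\pi\alpha_i(x_i-q_i)/h\big),\qquad\alpha\in\mathbb Z_{\ge0}^d,
$$

form an orthonormal basis for the uniform probability measure. The *description* of $g$ on $Q$ consists of its vector coefficients with $\|\alpha\|_1\le D$, together with its value at the center of $Q$. Every entry is rounded to the nearest multiple of

$$
\nu=L\rho4^{-j}\big/\sqrt{dD(d+1)^D}.
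$$

For each cube and each possible description, fix in advance one $L$-Lipschitz map with that description. The *local model* $p_Q$ is the map associated with the description of $g$. Both parties can evaluate it from the description.

For $0\le\ell\le j$, define the normalized residual

$$
e_\ell(x)=\frac{\|g(x)-p_{Q_\ell(x)}(x)\|}{Lr_\ell}.
$$

For a level-$\ell$ cube $Q$, define its roughness and discount by

$$
S(Q)=\sum_{i=0}^{\ell}\big(\text{mean of }e_i\text{ over }Q\big)^2,\qquad
s(Q)=\max\Big\{0,\Big\lfloor\frac{S(Q)-6}{60}\Big\rfloor\Big\}.
$$

We write $S_\ell(x)=S(Q_\ell(x))$ and $s_\ell(x)=s(Q_\ell(x))$.

### B. Lemmas

**Lemma 2 (Local models).** *A description takes at most $(d+1)^{D+3}$ bits. On each level-$\ell$ cube, $e_\ell$ is $(2/r_\ell)$-Lipschitz, lies in $[0,3]$, and has mean square at most $3/D$. At the center of $Q$, $\|g-p_Q\|\le L\rho4^{-j}$.*

**Lemma 3 (Rough cubes are rare).** *A level-$\ell$ cube has discount at most $\ell$. At most $2^{d(\ell-s+1)}$ level-$\ell$ cubes have discount $s$.*

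**Lemma 4 (Discounts pay for residuals).** *At every $x\in\mathcal W$,*

$$
\sum_{\ell=0}^j2^{-s_\ell}e_\ell^2\le520,\qquad\sum_{\ell=1}^j2^{-s_\ell}e_{\ell-1}^2\le520 .
$$

### C. Proof of Theorem 2

Put $k=k^*$. If $k\le6$, output $0$. Otherwise take $J=k-6$. Since $d\ge\log_2T\ge2k$, the conditions of Subsection A hold in every stage.

We first show that DH is a $j$-estimator with a universal constant. Evaluate all functions at $z_j$, and write $p_\ell=p_{Q_\ell(w)}(z_j)$ and $p_{-1}=0$. Lemma 2 gives

$$
\|p_0\|\le5L\rho,\qquad\|p_\ell-p_{\ell-1}\|\le Lr_\ell(e_\ell+2e_{\ell-1})\le9Lr_\ell\quad(\ell\ge1).\tag{5}
$$

*Bias.* In a round labeled $(\ell,s)$, verification can succeed only if $s_\ell=s$. In that case it fails only if another cube in the client's list has the same hash. By Lemma 3, this has conditional probability at most $2^{-d}$.

For each client and each $\ell$, exactly one $s$ equals $s_\ell$. Without collisions, the means would therefore telescope to $\mathbb Ep_j$. By (5) and the last statement of Lemma 2,

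$$
\|\mathbb E\hat g-\nabla F(z_j)\|\le14L\rho2^{-d}+L\rho4^{-j}\le15L\rho4^{-j}.
$$

*Variance.* Given $w$, the rounds are independent. Hence

$$
\begin{aligned}
\mathbb E\|\hat g-\mathbb E\hat g\|^2
&\le\sum_{\ell,s}\frac{\mathbb E\big[\mathbf 1\{s_\ell=s\}\|p_\ell-p_{\ell-1}\|^2\big]}{4^{j-\ell}2^s}\\
&\le L^2r_j^2\Big(25+\mathbb E\sum_{\ell=1}^j2^{-s_\ell}(2e_\ell^2+8e_{\ell-1}^2)\Big)\le5225\,L^2r_j^2,
\end{aligned}
$$

by (5) and Lemma 4. Adding the squared bias proves the claim.

*Downlink.* One estimate uses at most $\sum_s4^{j-a-s}2^s\le2\cdot4^{j-a}$ rounds with $\ell-s=a$. Each such message has $(a+2)d$ bits. Over all stages, the number of messages with at least $bd$ bits is at most

$$
\sum_{j\le J}33\kappa_j\cdot\tfrac83\,4^{j-b+2}\le1878\,\kappa_k4^{J-b}\le\kappa_k4^{k-b}\le T_b\qquad(b\le k).
$$

No message has more than $(J+2)d<kd$ bits, so the budget is obeyed.

*Uplink.* A reply contains at most two descriptions and one address. Its length is at most $(d+1)^{D+4}\le(d+1)^k\le U$.

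Lemma 1 now gives error at most $CL\rho^24^{-k}$. ∎

### D. Deferred proofs of lemmas

**Proof of Lemma 2.** There are at most $(d+1)^D$ retained multi-indices, so a description has at most $(d+1)^{D+1}$ entries. Each entry has magnitude at most $2L\rho$ before rounding. It takes at most $\lceil\log_2(4L\rho/\nu+2)\rceil\le(d+1)^2$ bits.

The difference $u=g-p_Q$ is $2L$-Lipschitz. Its value at the center has norm at most $\sqrt d\,\nu\le L\rho4^{-j}\le Lr_\ell$. This gives the Lipschitz, range and center bounds.

Let $u_\alpha$ be the coefficients of $u$. The retained ones satisfy

$$
\sum_{\|\alpha\|_1\le D}\|u_\alpha\|^2\le(d+1)^Dd\nu^2\le L^2r_\ell^2/D .
$$

The Jacobian of $u$ has squared Frobenius norm at most $4dL^2$ almost everywhere. Integration by parts in each coordinate and Bessel's inequality give

$$
\frac{\pi^2}{h^2}\sum_\alpha\|\alpha\|^2\|u_\alpha\|^2\le4dL^2 .
$$

For integer vectors, $\|\alpha\|^2\ge\|\alpha\|_1$. Since $dh^2=4r_\ell^2$, the omitted coefficients contribute at most $16L^2r_\ell^2/(\pi^2D)\le2L^2r_\ell^2/D$. Adding the two parts proves the mean-square bound. ∎

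**Proof of Lemma 3.** The first claim follows from $S(Q)\le9(\ell+1)$.

For the second, let $x$ be uniform on $\mathcal W$, and let $\mathbb E_n$ denote conditioning on $Q_n(x)$. For $i<n$, define

$$
\Delta_{i,n}=\mathbb E_ne_i-\mathbb E_{n-1}e_i,\qquad W_n=\sum_{i<n}2^{n-i}\Delta_{i,n}^2 .
$$

Lemma 2 gives $\sum_{i\le\ell}(\mathbb E_ie_i)^2\le3$. Expand $\mathbb E_\ell e_i=\mathbb E_ie_i+\sum_{n=i+1}^\ell\Delta_{i,n}$ and apply Cauchy–Schwarz with the weights $2^{i-n}$. This yields

$$
S_\ell\le6+2\sum_{n=1}^{\ell}W_n.\tag{6}
$$

We use Gaussian concentration [26, Theorem 5.5]. If $\phi$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\beta(\phi-\mathbb E\phi)}\le e^{\beta^2\lambda^2/2}$ for all real $\beta$. Averaging over $\beta\sim\mathcal N(0,1/(2\lambda^2))$ gives

$$
\mathbb E\exp\big((\phi-\mathbb E\phi)^2/(4\lambda^2)\big)\le\sqrt2 .
$$

The uniform measure on a cube of side $h$ is the image of the standard Gaussian under an $h/\sqrt{2\pi}$-Lipschitz map, obtained by applying the Gaussian distribution function to each coordinate. A level-$(n-1)$ cube has side $4r_n/\sqrt d$, and $e_i$ is $(2/r_i)$-Lipschitz on it. We may thus take $\lambda^2=32\cdot4^{i-n}/(\pi d)$.

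Since $\Delta_{i,n}=\mathbb E_n[e_i-\mathbb E_{n-1}e_i]$, conditional Jensen gives

$$
\mathbb E_{n-1}\exp\big(d\,4^{n-i}\Delta_{i,n}^2/41\big)\le\sqrt2 .
$$

Now $W_n=\sum_{i<n}2^{i-n}\big(4^{n-i}\Delta_{i,n}^2\big)$, and these weights sum to less than one. Convexity gives $\mathbb E_{n-1}e^{dW_n/41}\le\sqrt2$. Each $W_n$ is determined by $Q_n(x)$, so iterating and using (6) gives

$$
\mathbb E\exp\big(d(S_\ell-6)/82\big)\le2^{\ell/2}.
$$

A cube of discount $s\ge1$ has $(S-6)/82\ge60s/82\ge s\ln2$. By Markov's inequality, such cubes form a fraction at most $2^{\ell/2-ds}$ of the $2^{\ell d}$ cubes. Since $\ell\le d$, the claim follows. For $s=0$ it is trivial. ∎

**Proof of Lemma 4.** Put $R_\ell=\sum_{i\le\ell}e_i(x)^2$ and $R_{-1}=0$. For $i\le\ell$, the value $e_i(x)$ is within $4\cdot2^{i-\ell}$ of its mean over $Q_\ell(x)$. Thus $R_\ell\le2S_\ell+43$. It follows that $s_\ell\ge(R_\ell-175)/120$, and so

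$$
2^{-s_\ell}\le3\cdot2^{-R_\ell/120}.
$$

The sequence $R_\ell$ is nondecreasing. Both sums in the lemma are therefore at most

$$
3\sum_{\ell=0}^j2^{-R_\ell/120}(R_\ell-R_{\ell-1})\le3\int_0^\infty2^{-v/120}\,dv<520.\qquad∎
$$

## Appendix C: Proof of Theorem 3

### A. Notations

Fix $b$ and $k$ as in the theorem, and set

$$
m=\lceil\kappa_k\rceil,\qquad\mu'=L/\kappa_k,\qquad r=2^{-b-12}\rho,\qquad\gamma=2^{b-k-2}.
$$

Then $\mu\le\mu'\le L/2$, $\kappa_k\le m\le\frac32\kappa_k$, $\gamma\le1/4$, and $m(b+14)\le d$.

Choose $m$ disjoint blocks of $\lfloor d/m\rfloor$ coordinates. Let $a_i$ be the indicator vector of block $i$, normalized to unit length. Let $\Pi$ be the orthogonal projection onto the complement of their span. Write $w=x+\sum_iy_ia_i$, with $x=\Pi w$.

Take a maximal $2r$-separated subset of $\Pi[-M/8,M/8]^d$ that contains $0$. Remove $0$, and call the remainder $\mathcal C$. The projection subtracts block means, so all points of $\mathcal C$ have coordinates of magnitude at most $M/4$.

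Let $\varphi(x)=\max\{0,1-\|x\|^2\}^2$. For $\theta\in\mathcal C$, an index $i\le m$, and a *table* $\tau\in\{\pm1\}^{\mathcal C}$, define

$$
\begin{aligned}
f^\theta(w)&=\frac{\mu'}2\|w\|^2+\frac L8\|x\|^2-2\Big(\mu'+\frac L4\Big)\langle\theta,x\rangle,\\
f_{i,\tau}(w)&=\frac{\mu'}2\|w\|^2+\frac L8\big(\|x\|^2+y_i^2\big)-\frac{Lr^2}{40}\sum_{z\in\mathcal C}\tau(z)\,\varphi\Big(\frac{x-z}r\Big)\sin\frac{y_i}r .
\end{aligned}\tag{7}
$$

For $\chi\in\{\pm1\}^m$, define $\mathcal P_{\theta,\chi}$ as follows. With probability $1/2$, the loss is $f^\theta$. Otherwise it is $f_{i,\tau}$ with $i$ uniform. Given $i$, the entries of $\tau$ are independent. They are uniform, except that $\mathbb E\tau(\theta)=\gamma\chi_i$.

Call a message *short* if it has fewer than $bd$ bits, and *long* otherwise. The *ideal experiment* is the same as the real one, except that the table is entirely uniform in rounds with short messages.

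### B. Lemmas

**Lemma 5 (The instance).** *We have $|\mathcal C|\ge2^{d(b+4)}$. Each $\mathcal P_{\theta,\chi}$ satisfies Assumptions 1 and 2. Its objective is $\mu'$-strongly convex, with minimizer $\theta+r\eta\sum_i\chi_ia_i$ for some $\eta\in[\gamma/140,\gamma/90]$.*

**Lemma 6 (Short messages miss the entry).** *For every $\chi$, the total variation distance between the server's real and ideal views, averaged over uniform $\theta$, is at most $1/10$.*

### C. Proof of Theorem 3

Draw $\theta$ and $\chi$ uniformly. Fix $\theta$, and compare the ideal experiments for two sign vectors that differ only in coordinate $i$.

Rounds with short messages have identical conditional laws. In a round with a long message, the client distributions differ only on tables of index $i$, which occur with probability $1/(2m)$. Their Kullback–Leibler divergence is

$$
\frac1{2m}\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{3\gamma^2}{2m}.
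$$

At most $T_b$ messages are long. By the chain rule and data processing, the divergence between the server's views is at most

$$
\frac{3\gamma^2T_b}{2m}\le\frac3{32}.\tag{8}
$$

Pinsker's inequality bounds their total variation distance by $0.22$. Any guess of $\chi_i$ is therefore wrong with probability at least $0.39$ in the ideal experiment. By Lemma 6, it is wrong with probability at least $1/4$ in the real one.

Apply this to the sign of $\langle\hat w,a_i\rangle$. A wrong sign gives an error of at least $r\eta$ in direction $a_i$. Strong convexity and $m\mu'\ge L$ yield

$$
\mathbb E[F(\hat w)-F^*]\ge\frac{\mu'}2\cdot\frac m4\,r^2\eta^2\ge\frac L8\Big(\frac{r\gamma}{140}\Big)^2=cL\rho^24^{-k}.
$$

Some pair $(\theta,\chi)$ attains at least this average. ∎

### D. Deferred proofs of lemmas

**Proof of Lemma 5.** By maximality, $|\mathcal C|+1$ balls of radius $2r$ cover the projected cube. The component in the span of the $a_i$ is covered by $(3\rho/r)^m$ balls of radius $r$. Thus $[-M/8,M/8]^d$ is covered by $(|\mathcal C|+1)(3\rho/r)^m$ balls of radius $3r$. Each has volume at most $(13r/\sqrt d)^d$. Comparing volumes,

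$$
|\mathcal C|+1\ge\Big(\frac\rho{52r}\Big)^d\Big(\frac r{3\rho}\Big)^m\ge2^{d(b+6)-m(b+14)}\ge2^{d(b+5)}.
$$

The function $\varphi$ is continuously differentiable, with $\|\nabla\varphi\|\le2$ and an $8$-Lipschitz gradient. Hence $\varphi(x)\sin y$ has a $10$-Lipschitz gradient. The bumps in (7) have supports with disjoint interiors, so their sum, with its prefactor, has an $(L/4)$-Lipschitz gradient. It depends only on $(x,y_i)$.

It follows that $f_{i,\tau}$ is $\mu'$-strongly convex and $(\mu'+L/2)$-smooth. The same bounds hold for $f^\theta$. The minimizer of $f^\theta$ is $2\theta\in\mathcal W$. That of $f_{i,\tau}$ is $0$, because no bump reaches $x=0$.

Up to an additive constant,

$$
F(w)=\frac{\mu'+L/4}2\|x-\theta\|^2+\frac{\mu'+L/(8m)}2\|y\|^2-\frac{\gamma Lr^2}{80m}\,\varphi\Big(\frac{x-\theta}r\Big)\sum_i\chi_i\sin\frac{y_i}r .
$$

Since $\nabla\varphi(0)=0$, the gradient vanishes at $x=\theta$ and $y_i=\chi_ir\eta$, where $\eta$ solves

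$$
(80m/\kappa_k+10)\,\eta=\gamma\cos\eta .
$$

This gives $\gamma/140\le\eta\le\gamma/90$. Every coordinate of the minimizer has magnitude at most $M/4+r\eta\sqrt{2m/d}$. This is at most $M$, because $m\le\frac32\cdot4^k$. ∎

**Proof of Lemma 6.** There is nothing to prove if $b=0$. Otherwise, condition on the public randomness. Fix a round $t$, a short message $u$, and an index $i$. Let $Y$ be the reply of a client with a uniform table.

For $z\in\mathcal C$, let $\delta_{t,u,i}(z)$ be the total variation distance between the laws of $Y$ given $\tau(z)=1$ and given $\tau(z)=-1$. In nats, Pinsker's inequality gives $I(\tau(z);Y)\ge\delta_{t,u,i}(z)^2/2$. The table entries are independent, so

$$
\sum_z\delta_{t,u,i}(z)^2\le2I(\tau;Y)\le2(U+1)\ln2\le3U .
$$

Biasing the entry at $\theta$ changes the law of this reply by at most $\delta_{t,u,i}(\theta)$. Whatever the history, the real and ideal reply laws in round $t$ thus differ by at most

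$$
\delta_t(\theta)=\max_{u\text{ short}}\frac1m\sum_i\delta_{t,u,i}(\theta).
$$

There are fewer than $2^{bd}$ short messages. Bounding the squared maximum by a sum and using Lemma 5,

$$
\mathbb E_\theta\,\delta_t(\theta)^2\le\frac{2^{bd}\cdot3U}{|\mathcal C|}\le3U2^{-4d}.
$$

Couple the two experiments round by round. Averaged over $\theta$, they separate with probability at most $T\sqrt{3U}\,2^{-2d}$. This is at most $1/10$, because $T^2U\le2^d$ and $d\ge50$. Finally, average over the public randomness. ∎

## Appendix D: Proof of Theorem 4

Use the construction of Appendix C with $b=k$, so that $\gamma=1/4$. Lemmas 5 and 6 do not use the hypothesis on $T_b$. Put

$$
p=\min\{1,L^2r_k^2/\sigma^2\}.
$$

For $f^\theta$, the oracle returns the exact gradient. For $f_{i,\tau}$, it multiplies the gradient of the last term in (7) by a fresh variable equal to $1/p$ with probability $p$ and to $0$ otherwise. That term has gradient norm at most $Lr_k$. The oracle is therefore unbiased, with variance at most $(1/p-1)L^2r_k^2\le\sigma^2$.

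A reply is still a randomized function of the loss and the message, so Lemma 6 applies. Moreover, the reply can depend on the table only when one of the $E$ multipliers is nonzero. This event is independent of the table and has probability at most $Ep$. The bound (8) becomes

$$
\frac{3\gamma^2T_kEp}{2m}\le\frac3{32},
$$

since $T_kEp\le\kappa_k\le m$ by hypothesis. The rest of the proof of Theorem 3 is unchanged. ∎
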